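# The Expected Gap Function: Dimension-Free Bounds for Packing Integer Programs over Independent Right-hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

The gap function of an integer programming model records its linear programming relaxation gap at every right-hand side, and the expectation of this function has been proposed as a measure of model quality. For packing models, whose data are nonnegative, the worst-case gap deteriorates with the number of constraints. We show that the expected gap does not, provided that each column is likely to fit on its own. Let the right-hand side be uniform on a hyper-rectangle $[0,b]$. If every column fits with probability at least $p$, where $0<p\le 1/2$, then the expected ratio of the integer optimum to the linear optimum is at least $p^{O(1)}$. If every column fits with probability at least $1-q$, where $0<q\le1/3$, and the variables have no upper bounds, then this ratio is $1-O(q\log^2(1/q))$, which is optimal up to one logarithmic factor. The constants are absolute: they do not depend on the dimensions, the sparsity or the objective. The second bound comes from a tail bound for the absolute gap. It holds for all independent right-hand sides that stochastically dominate the uniform ones, and at a weaker rate for bounded and binary variables.

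**Keywords:** Gap function, packing integer program, random right-hand side, average-case analysis

## 1 Introduction

An integer programming model is often solved many times with different resource levels, so its linear programming relaxation should be judged over many right-hand sides. Ajayi et al. (2022) measure the quality of a model by the expectation and the extrema of its absolute and relative gap functions. For nonnegative data, they formulate exponentially large programs for these measures, and they leave the expected relative gap over a hyper-rectangle to future work. Their measures raise a basic question: when is the relaxation accurate on average, and does the answer depend on the size of the model?

Most work on gap functions concerns their periodicity (Gomory 1965) or their maximum (Hoşten and Sturmfels 2007, Eisenbrand and Shmonin 2008). Average-case results are mainly of two kinds. The first kind draws the constraint matrix at random (Dyer and Frieze 1989, Aliev et al. 2017, Borst et al. 2023, Dey et al. 2026), and so does not evaluate a given model. The second kind fixes the model and lets the right-hand side spread out. Oertel et al. (2020) study the resulting asymptotic distributions, and Romeijnders et al. (2016) bound the error of a convex approximation of the expected value function by the total variations of the densities. These bounds involve constants that depend on the matrix.

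Rounding theorems give guarantees at a single right-hand side $\beta$. Randomized rounding is nearly optimal when every ratio $\beta_i/a_{ij}$ is large compared with $\log m$, where $m$ is the number of constraints (Raghavan and Thompson 1987). Guarantees free of $m$ are known when every sum $\sum_i a_{ij}/\beta_i$ is small (Beck and Fiala 1981, Chekuri et al. 2020).

Two obstacles prevent one from averaging these guarantees. First, a typical point of a high-dimensional hyper-rectangle has some very small components. For a column with $m$ entries equal to $\lambda/m$ and a typical $\beta\in[0,1]^m$, the smallest ratio is of order $1/\lambda$ and the sum is about $\lambda\ln m$. Second, the relaxation selects its columns after the right-hand side is known. With many columns available, it may select exactly those that behave atypically.

In this paper, we overcome both obstacles. Let $\xi$ be uniform on $[0,b]$, and suppose that $\sum_i a_{ij}/b_i\le\lambda$ for every column $j$. For small $\lambda$, this says, up to a constant factor, that each column fails to fit with probability at most $\lambda$. We bound the expected absolute gap $\Gamma=z_{LP}-z_{IP}$ and the expected relative gap $\gamma=z_{IP}/z_{LP}$ in terms of $\lambda$, with no dependence on the dimensions or on the range of the objective coefficients. Table 1 lists the bounds. We know of no earlier bounds with this property for arbitrary packing models.

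| Measure | No upper bounds | Arbitrary upper bounds | One-variable model |
|---|---|---|---|
| $\mathbb E\Gamma/\mathbb Ez_{LP}$ (Section 3) | $O(\lambda\log^2\frac1\lambda)$ | $O((\lambda\log\frac1\lambda)^{1/2})$ | $=\lambda$ |
| $1-\mathbb E\gamma$ (Section 4.1) | $O(\lambda\log^2\frac1\lambda)$ | $O((\lambda\log\frac1\lambda)^{1/4})$ | $\ge\frac\lambda2\ln\frac1\lambda$ |
| $\mathbb E\gamma$, each column fitting with probability $\ge p$ (Section 4.2) | $\ge p^{O(1)}$ | $\ge p^{O(1)}$ | $\le p$ |

Table 1: Bounds for a uniform right-hand side on $[0,b]$, with $\lambda,p\in(0,1/2]$. The last column refers to Example 1.

Section 2 shows that optimal solutions have few tight constraints, even when an adversary chooses which fraction of each resource is available. It then turns this property into a rounding step. Sections 3 and 4 treat the absolute and relative gap functions. All proofs appear in the appendices.

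## 2 Preliminaries and Properties of Optimal Solutions

### 2.1 Preliminaries

Let $a_i$ and $a^j$ be row $i$ and column $j$ of a matrix $A$. The following assumption holds throughout.

**A1.** *The matrix $A\in\mathbb R_+^{m\times n}$ has no zero column, $c\in\mathbb R^n$ is positive, and each $u_j$ is a positive integer or $\infty$.*

For $\beta\in\mathbb R^m_+$, let
$$z_{LP}(\beta)=\max\{c^Tx\mid Ax\le\beta,\ 0\le x\le u\},$$
and let $z_{IP}(\beta)$ be the same maximum over integral $x$. Following Ajayi et al. (2022), set
$$\Gamma(\beta)=z_{LP}(\beta)-z_{IP}(\beta),\qquad \gamma(\beta)=z_{IP}(\beta)/z_{LP}(\beta).$$
We put $\gamma(\beta)=0$ if $z_{LP}(\beta)=0$. We write $u=\infty$ when no variable has an upper bound, which is the setting of that paper. Column $j$ *fits* if $a^j\le\beta$. Let $c_{\max}=\max_jc_j$. The letter $C$ denotes an absolute constant, which may change between statements.

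The next two assumptions concern a random right-hand side $\xi$ and positive numbers $\sigma_1,\dots,\sigma_m,\lambda$. They apply only where stated.

**A2.** *The components of $\xi$ are independent, and $\mathbf P\{\xi_i\le t\}\le t/\sigma_i$ for all $i$ and all $t\ge0$.*

**A3.** *Every column satisfies $\sum_i a_{ij}/\sigma_i\le\lambda$.*

The uniform distribution on a hyper-rectangle $[\tilde b,b]$ with $\tilde b\ge0$ and $b>0$ satisfies **A2** with $\sigma=b$. So do a deterministic right-hand side $b$ and independent exponential components with means $b_i$.

**Example 1.** Consider $\max\{x\mid\lambda x\le\xi,\ x\in\mathbb Z_+\}$, with $\xi$ uniform on $[0,1]$ and $1/\lambda$ an integer. Then $\mathbb E\Gamma=1/2=\lambda\,\mathbb Ez_{LP}$, and
$$1-\mathbb E\gamma=\lambda\int_0^{1/\lambda}\frac{t-\lfloor t\rfloor}{t}\,dt\ \ge\ \lambda\sum_{k=1}^{1/\lambda}\frac1{2k}\ \ge\ \frac\lambda2\ln\frac1\lambda .$$
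If the coefficient is $1-p$ instead, then the column fits with probability $p$, and $\mathbb E\gamma\le p$. $\square$

The assumptions do not control the worst case.

**Example 2.** Maximize $\sum_jx_j$ subject to $x_i+\frac1m\sum_{j\ne i}x_j\le\beta_i$ for $i=1,\dots,m$. **A3** holds on $[0,2/\lambda]^m$. At $\beta=(1,\dots,1)$ every column fits, but $z_{IP}=1$ and $z_{LP}\ge m/2$. $\square$

They also do not make it safe to round down an optimal solution.

**Example 3.** Let $\lambda\le1$ and $N>2/\lambda$, and give rows $0,\dots,N$ the deterministic right-hand side $1$. Column $j\in\{1,\dots,N\}$ has profit $1$ and entries $\lambda/2$ in rows $0$ and $j$. Column $0$ has profit $\lambda/N$ and entries $\lambda/N$ in rows $1,\dots,N$. The unique optimum of the relaxation has $x_j=2/(\lambda N)<1$ for $j\ge1$. Rounding it down leaves a value below $1$, although $z_{LP}\ge2/\lambda$. $\square$

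Finally, independence cannot be omitted from **A2**.

**Example 4.** Let $\lambda\le1$ and $N\ge4/\lambda$. Index the rows by $(h,i)$ with $1\le h\le N$ and $0\le i\le N$. Draw $H$ uniformly from $\{1,\dots,N\}$, and let $\xi_{h,i}$ be $1/N$ if $h=H$ and $1$ otherwise. For $1\le h,i\le N$, column $(h,i)$ has profit $1$, entry $2/N$ in row $(h,i)$, and entry $\lambda/(2N)$ in each row $(h',0)$ with $h'\ne h$. Apart from independence, **A2** and **A3** hold with all $\sigma_i=1$. Taking half of each column $(H,i)$ gives $z_{LP}\ge N/2$. None of these columns fits, and row $(H,0)$ admits at most $2/\lambda$ units of the others. Thus $\gamma(\xi)\le4/(\lambda N)$. $\square$

### 2.2 Optimal Types

Let $x^*(\beta)$ be the lexicographically largest optimal solution of the relaxation at $\beta$.

**Definition.** *A type is a triple $\tau=(S,U,T)$, where $S$ and $U$ are disjoint sets of columns, $u_j<\infty$ for $j\in U$, and $T$ is a set of rows such that $A_{T,S}$ is square and nonsingular. Let $F_\tau$ be the set of $x$ with $0<x_j<u_j$ on $S$, $x_j=u_j$ on $U$, and $x_j=0$ elsewhere. The region of $\tau$ consists of the vectors $Ax+w$ with $x\in F_\tau$, $w_i=0$ on $T$, and $w_i>0$ elsewhere. The type is optimal if $x^*(Ax+w)=x$ for all such $x$ and $w$.*

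We allow $S=T=\emptyset$. The determinant is then $1$, and integration over $F_\tau$ means evaluation at its only point.

**Lemma 1.** *The regions of the optimal types are disjoint and cover $\mathbb R^m_+$ up to a null set. For every $\theta>0$,*
$$\sum_{\tau\text{ optimal}}\theta^{|T|}\,|\det A_{T,S}|\int_{F_\tau}e^{-\theta\|Ax\|_1}\,dx_S=1. \tag{1}$$

Conditioning on the optimal basis is a device used by Dyer et al. (1986) for random costs. For exponential right-hand sides it gives a sharp answer.

**Proposition 1.** *Let $u=\infty$, let the $\xi_i$ be independent and exponential with means $\sigma_i$, and assume* **A3**. *Then*
$$\mathbb Ez_{IP}(\xi)\ge\frac{\lambda}{e^\lambda-1}\,\mathbb Ez_{LP}(\xi),$$
*and equality is attained with $m=n=1$.*

The proof rounds down $x^*(\xi)$, so by Example 3 it cannot extend to **A2**. The identity (1), however, does not refer to the distribution of $\xi$, and it is the basis of the general case.

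### 2.3 Tight Constraints under Adversarial Shares

For the rest of this section, $\eta$ is a random vector whose components are independent and nonnegative, with densities at most $1$. Fix $\delta\in(0,1/4]$ and set
$$\theta=\frac{12e^5\ln(1/\delta)}{\delta}. \tag{2}$$
A *share* is a pair of integers $(s,k)$ with $s\ge0$ and $1\le k\le2^s/\delta$. It represents the fraction $\phi=k\delta2^{-s}\in(0,1]$ of a resource. We measure how heavily $x$ uses row $i$ at capacity $t>0$ by
$$g_i(x,t)=\min\Big\{1,\ \Big(\frac{a_i^Tx}{\delta t}\Big)^2+\sum_jx_j\min\{1,a_{ij}/t\}^2\Big\}.$$
Let $M(x)$ be the larger of $\sum_ig_i(x,\eta_i)$ and the number of fractional components of $x$.

**Lemma 2.** *There is a function $Z=Z(\eta)$, almost surely positive and with $\mathbb EZ\le1$, such that the following holds almost surely. For every choice of shares $(s_i,k_i)$, $i=1,\dots,m$, the solution $x=x^*(\phi_1\eta_1,\dots,\phi_m\eta_m)$ satisfies*
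$$5M(x)\le\sum_is_i+2\theta\|Ax\|_1+\ln Z .$$

The shares may depend on $\eta$ in any way. The bound has no term proportional to $m$ because only the shares of the tight rows need to be enumerated. This resembles sample compression in learning theory (Floyd and Warmuth 1995).

### 2.4 A Rounding Step

Define $R_j(\eta)=\sum_i\min\{1,a_{ij}/\eta_i\}^2$.

**Proposition 2.** *Suppose $\|a^j\|_1\le\Lambda$ for all $j$. There is a function $Z=Z(\eta)$, almost surely positive and with $\mathbb EZ\le1$, such that the following holds almost surely. For every $y$ with $0\le y\le u$ and $Ay\le(1-3\delta)\eta$, there is an $x$ with $0\le x\le u$ such that*

*(I) $c^Tx\ge c^Ty$ and $Ax\le Ay+3\delta\eta$;*

*(II) both $\sum_{j:\,x_j\notin\mathbb Z}c_j$ and $\sum_jc_jx_jR_j(\eta)$ are at most $4\theta\Lambda\,c^Tx+2c_{\max}\ln Z$.*

The construction groups the columns by profit, gives each group slightly more of each resource than it uses in $y$, and reoptimizes each group separately. The number of groups is unbounded, so they cannot all receive a fixed allowance. We therefore serve the most profitable groups first, and we refine the shares of a row once it has been used noticeably. The resulting term $\sum_is_i$ in Lemma 2 falls on less profitable groups, and it can be charged to the groups that caused it.

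## 3 Absolute Gap Bounds over Independent Right-hand Sides

Proposition 2 holds for all $y$ simultaneously. Without upper bounds, we can therefore keep the integer part of $x$ and apply the proposition again to the remainder, in the manner of Karmarkar and Karp (1982). This gives the main result.

**Theorem 1.** *Assume* **A2** *and* **A3** *with $\lambda\le1/2$. Let*
$$\varepsilon=\begin{cases}C\lambda\ln^2(1/\lambda)&\text{if }u=\infty,\\ C\sqrt{\lambda\ln(1/\lambda)}&\text{otherwise.}\end{cases}$$
*On an extension of the probability space, there is a positive random variable $W$ with $\mathbb EW\le1$ such that, almost surely,*
$$\Gamma(\beta)\le\varepsilon\,z_{LP}(\beta)+4c_{\max}\ln W\qquad\text{for all }\beta\text{ with }\xi/2\le\beta\le\xi .$$

**Corollary 1.** *Under the conditions of Theorem 1:*

*(I) $\mathbb E\Gamma(\xi)\le\varepsilon\,\mathbb Ez_{LP}(\xi)$.*

*(II) For every $t\ge0$, with probability at least $1-e^{-t}$, all $\beta\in[\xi/2,\xi]$ satisfy $\Gamma(\beta)\le\varepsilon z_{LP}(\beta)+4tc_{\max}$.*

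*(III) $\mathbb E\Gamma(\xi+w)\le\varepsilon\,\mathbb Ez_{LP}(\xi+w)$ for every fixed $w\ge0$.*

Part (II) bounds the gap over a whole random hyper-rectangle. Part (III) applies to two-stage stochastic programs in which the first stage adds capacity $w$ and the second stage is a packing problem. Relaxing the second stage changes its expected value by a fraction of at most $\varepsilon$, for every first-stage decision.

## 4 Relative Gap Bounds

### 4.1 Expectation of the Relative Gap Function for Small Columns

**Theorem 2.** *Assume* **A2** *and* **A3** *with $\lambda\le1/2$.*

*(I) If $u=\infty$, then $\mathbb E\gamma(\xi)\ge1-C\lambda\ln^2(1/\lambda)$.*

*(II) If $u$ is arbitrary and $\xi$ is uniform on $[0,\sigma]$, then $\mathbb E\gamma(\xi)\ge1-C(\lambda\ln(1/\lambda))^{1/4}$.*

**Corollary 2.** *Let $u=\infty$, and let $\xi$ be uniform on $[0,b]$ with $b>0$. If every column fits with probability at least $1-q$, where $0<q\le1/3$, then $\mathbb E\gamma(\xi)\ge1-Cq\ln^2(1/q)$.*

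By Example 1, no model in this class loses more than the one-variable model does, up to a factor $O(\log(1/q))$.

### 4.2 Expectation of the Relative Gap Function for Any Probability of Fitting

When columns fit with small probability, the error term in Theorem 1 exceeds $z_{LP}$. We then use the second estimate in Proposition 2(II), together with the following variant of the alteration method of Bansal et al. (2012) and Chekuri et al. (2020).

**Lemma 3.** *Let $\beta>0$, $0\le y\le u$, $Ay\le\beta$, $0<\rho\le1/2$ and $R\ge1$. Suppose that every column with $y_j>0$ satisfies $a^j\le(1-\rho)\beta$ and $\sum_i(a_{ij}/\beta_i)^2\le R$. Then $z_{IP}(\beta)\ge\rho\,c^Ty/(256R)$.*

**Theorem 3.** *Let $u$ be arbitrary, and let $\xi$ be uniform on $[0,b]$ with $b>0$. If every column fits with probability at least $p$, where $0<p\le1/2$, then*
$$\mathbb Ez_{IP}(\xi)\ge p^C\,\mathbb Ez_{LP}(\xi)\qquad\text{and}\qquad\mathbb E\gamma(\xi)\ge p^C .$$

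### 4.3 Expectations over a Discrete Set

**Corollary 3.** *Let $A$ and $b\ge0$ be integral. Corollary 1(I), Theorem 2, Corollary 2 and Theorem 3 also hold for a right-hand side that is uniform on $[0,b]\cap\mathbb Z^m$, with $\sigma_i=b_i+1$ in* **A3**.

## 5 Conclusion

For a packing model over a hyper-rectangle $[0,b]$, a small expected gap follows from a condition that can be checked one column at a time. If each column usually fits, then the relaxation is nearly exact on average, however many constraints and variables the model has and however they interact. The worst-case measures admit no such guarantee.

Several questions remain. Our constants are large and have not been optimized. We do not know whether the logarithms in Corollary 1(I) can be removed, as they can for exponential right-hand sides, or whether the nearly linear rate extends to binary variables. The best exponent in Theorem 3 is also unknown; Example 1 shows that it is at least one.

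## A Section 2 Results

**Proof of Lemma 1.** Given $\beta$, let $S$ index the components of $x^*(\beta)$ strictly between their bounds, $U$ those at their upper bounds, and $T$ the tight rows. Because $x^*(\beta)$ is a vertex, $A_{T,S}$ has rank $|S|$. If $|T|>|S|$, then $\beta_T$ lies in a proper affine subspace determined by $(S,U,T)$. There are finitely many such triples, so $(S,U,T)$ is a type for almost every $\beta$.

A feasible point maximizes $(c^Tx,x_1,\dots,x_n)$ lexicographically if and only if no feasible direction $d$ makes $(c^Td,d_1,\dots,d_n)$ lexicographically positive. The cone of feasible directions depends only on $(S,U,T)$. Hence this type is optimal, and its region contains $\beta$. The regions of optimal types are disjoint because $\beta$ determines $x^*(\beta)$, and therefore the type.

Now integrate the probability density $\theta^me^{-\theta\|\beta\|_1}$ over these regions. The map $(x_S,(w_i)_{i\notin T})\mapsto Ax+w$ has Jacobian $|\det A_{T,S}|$, and $\|Ax+w\|_1=\|Ax\|_1+\|w\|_1$. Integrating out the $m-|T|$ free components of $w$ gives (1). $\square$

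**Proof of Proposition 1.** Scale the rows so that all $\sigma_i=1$, and let $\lambda_j=\|a^j\|_1\le\lambda$. Condition on the region that contains $\xi$. By the preceding calculation with $\theta=1$, the density of $x^*_S(\xi)$ is proportional to $\prod_{j\in S}e^{-\lambda_jx_j}$. Thus each $x_j^*$ with $j\in S$ is exponential with rate $\lambda_j$. Its conditional mean is $1/\lambda_j$, and that of $\lfloor x^*_j\rfloor$ is $1/(e^{\lambda_j}-1)$. The vector $\lfloor x^*\rfloor$ is feasible and $t/(e^t-1)$ is decreasing, which proves the bound. For $m=n=1$ and $a_{11}=\lambda$, rounding down is optimal and equality holds. $\square$

**Proof of Lemma 2.** A *candidate* consists of an optimal type $\tau=(S,U,T)$ and a share $(s_i,k_i)$ for each $i\in T$. Given $\eta$, at most one $x\in F_\tau$ satisfies $a_i^Tx=\phi_i\eta_i$ for all $i\in T$. If it exists, give the candidate the weight
$$\exp\Big(5|T|+5\sum_{i\notin T}g_i(x,\eta_i)-\sum_{i\in T}s_i-2\theta\|Ax\|_1\Big), \tag{3}$$
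and otherwise give it weight zero. Let $Z$ be the total weight of the countably many candidates.

We first bound the expected weight of one candidate. Its point $x$ depends only on $\eta_T$. Because $\int_0^\infty\min\{1,\alpha/t\}^2dt=2\alpha$ and the densities are at most $1$, each $i\notin T$ satisfies
$$\mathbb E[g_i(x,\eta_i)\mid\eta_T]\le\frac{2a_i^Tx}{\delta}+2a_i^Tx\le\frac{4a_i^Tx}{\delta}.$$
For $g\in[0,1]$ we have $e^{5g}\le1+e^5g$. By independence,
$$\mathbb E\Big[\prod_{i\notin T}e^{5g_i(x,\eta_i)}\ \Big|\ \eta_T\Big]\le\exp\big(4e^5\|Ax\|_1/\delta\big)\le e^{\theta\|Ax\|_1}.$$
The density of $\eta_T$ is at most $1$, and $d\eta_T=|\det A_{T,S}|\,dx_S/\prod_{i\in T}\phi_i$. Hence the expected weight is at most
$$\prod_{i\in T}\frac{e^{5-s_i}}{\phi_i}\cdot|\det A_{T,S}|\int_{F_\tau}e^{-\theta\|Ax\|_1}dx_S .$$

Next we sum over the shares of one row. Because $\delta\le1/4$,
$$\sum_{(s,k)}\frac{e^{-s}}{k\delta2^{-s}}\le\frac1\delta\sum_{s\ge0}\Big(\frac2e\Big)^s\Big(1+\ln\frac1\delta+s\ln2\Big)\le\frac{11.1+3.8\ln(1/\delta)}{\delta}\le\frac{12\ln(1/\delta)}\delta=e^{-5}\theta .$$
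The candidates of type $\tau$ therefore contribute at most the term of $\tau$ in (1), and $\mathbb EZ\le1$.

Finally, there are countably many choices of shares for all $m$ rows, and for each choice the vector $(\phi_i\eta_i)_i$ has a density. By Lemma 1, almost surely all these vectors lie in regions of optimal types. Fix one choice, with type $\tau$ and solution $x$. Then $x$ is the point of a candidate, so $Z$ is at least (3); in particular, $Z>0$. The solution has at most $|S|=|T|$ fractional components, and each $g_i\le1$. Hence $M(x)\le|T|+\sum_{i\notin T}g_i(x,\eta_i)$. Taking logarithms proves the lemma. $\square$

**Proof of Proposition 2.** For $\ell=0,1,\dots$, let group $\ell$ consist of the columns with $2^{-\ell-1}c_{\max}<c_j\le2^{-\ell}c_{\max}$. Let $Z_\ell$ be given by Lemma 2 for the model restricted to group $\ell$, with $Z_\ell=1$ for an empty group. Define
$$Z=\prod_{\ell\ge0} Z_\ell^{\,2^{-\ell-1}} .$$
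The weighted arithmetic-geometric mean inequality gives $\mathbb EZ\le1$. Fix $\eta$ for which the conclusion of Lemma 2 holds in every group. Given $y$, let $y^\ell$ be its restriction to group $\ell$.

*Construction.* We define solutions $x^0,x^1,\dots$ in order, with $x^\ell$ supported on group $\ell$. Once $x^\ell$ is known, set
$$v_{i\ell}=\min\{1,\ a_i^Tx^\ell/(\delta\eta_i)\}.$$
Let $\ell_i$ be the first index with $\sum_{\ell\le\ell_i}v_{i\ell}\ge1$, or $\infty$ if there is none. Set $s_{i\ell}=\max\{0,\ell-\ell_i\}$. This number is determined by $x^0,\dots,x^{\ell-1}$.

Let $\phi_{i\ell}$ be the least positive multiple of $\delta2^{-s_{i\ell}}$ that is at least $a_i^Ty^\ell/\eta_i$. It is at most $1$, so it is represented by a share. Let $x^\ell$ be the lexicographically largest optimal solution for group $\ell$ at the right-hand side $(\phi_{i\ell}\eta_i)_i$, and let $x=\sum_\ell x^\ell$. These rules make $x$ a measurable function of $(y,\eta)$.

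*Part (I).* The vector $y^\ell$ is feasible in the program that defines $x^\ell$, so $c^Tx\ge c^Ty$. Moreover,
$$a_i^Tx^\ell-a_i^Ty^\ell\le\min\{\delta2^{-s_{i\ell}}\eta_i,\ a_i^Tx^\ell\}.$$
For $\ell\le\ell_i$ the right side equals $\delta\eta_iv_{i\ell}$, and these terms sum to at most $2\delta\eta_i$. The remaining terms sum to at most $\delta\eta_i\sum_{s\ge1}2^{-s}=\delta\eta_i$.

*Part (II).* Let $\mathcal M=\sum_\ell2^{-\ell}M(x^\ell)$. If $\ell_i<\infty$, then the Cauchy–Schwarz inequality gives
$$1\le\Big(\sum_{\ell\le\ell_i}v_{i\ell}\Big)^2\le2^{\ell_i+1}\sum_\ell2^{-\ell}v_{i\ell}^2 .$$
Consequently,
$$\sum_\ell2^{-\ell}s_{i\ell}=2^{1-\ell_i}\le4\sum_\ell2^{-\ell}v_{i\ell}^2 ,$$
and the left side is zero if $\ell_i=\infty$. Because $v_{i\ell}^2\le g_i(x^\ell,\eta_i)$, summing over the rows gives
$$\sum_\ell2^{-\ell}\sum_is_{i\ell}\le4\mathcal M. \tag{4}$$

Multiply the inequality of Lemma 2 for group $\ell$ by $2^{-\ell}$, sum over $\ell$, and use (4):
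$$5\mathcal M\le4\mathcal M+2\theta\sum_\ell2^{-\ell}\|Ax^\ell\|_1+2\ln Z .$$
We also have $2^{-\ell}c_{\max}\|Ax^\ell\|_1\le2\Lambda\,c^Tx^\ell$. Therefore
$$c_{\max}\mathcal M\le4\theta\Lambda\,c^Tx+2c_{\max}\ln Z .$$

It remains to show that both sums in (II) are at most $c_{\max}\mathcal M$. For the first, this follows from the definition of $M$. For the second, observe that
$$\sum_jx^\ell_j\min\{1,a_{ij}/\eta_i\}^2\le a_i^Tx^\ell/\eta_i\le1 .$$
The left side is therefore at most $g_i(x^\ell,\eta_i)$, and so $\sum_jx_j^\ell R_j(\eta)\le M(x^\ell)$. $\square$

## B Section 3 Results

**Proof of Theorem 1.** Scale the rows so that all $\sigma_i=2$. Then $\|a^j\|_1\le\Lambda:=2\lambda$. Let $\eta_i=\xi_iV_i$, where the $V_i$ are uniform on $[1,2]$ and independent of each other and of $\xi$. The density of $\eta_i$ at $t>0$ is
$$\mathbb E\big[\xi_i^{-1}\mathbf 1\{t/2\le\xi_i\le t\}\big]\le\frac2t\,\mathbf P\{\xi_i\le t\}\le1 .$$
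Thus Proposition 2 applies. Write $\zeta=2c_{\max}\ln Z$. Every $\beta\in[\xi/2,\xi]$ satisfies $\beta\le\eta\le4\beta$.

*Arbitrary $u$.* Take $\delta=\sqrt{\lambda\ln(1/\lambda)}$, so that $\delta\ge\lambda$. If $12\delta>1$, then the claim holds with $W=1$ and $C\ge12$, because $\Gamma\le z_{LP}$. Otherwise, apply Proposition 2 to $y=(1-12\delta)x^*(\beta)$, which satisfies
$$Ay\le\beta-3\delta\eta\le(1-3\delta)\eta .$$
The resulting $x$ is feasible at $\beta$, and so is $\lfloor x\rfloor$. Because $c^Tx\le z_{LP}(\beta)$,
$$\Gamma(\beta)\le(12\delta+8\theta\lambda)z_{LP}(\beta)+\zeta .$$
By (2), $\theta\lambda\le12e^5\delta$. Take $W=Z^{1/2}$; Jensen's inequality gives $\mathbb EW\le1$.

*The case $u=\infty$.* Take $\delta=192e^5\lambda\ln(1/\lambda)$ and $N=\lceil\log_2(1/\lambda)\rceil$. As before, we may assume that $12\delta N\le1$. Because $\delta\ge\lambda$, (2) gives $4\theta\Lambda\le1/2$.

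Start with $X^0=0$ and $y^0=(1-12\delta N)x^*(\beta)$. For $t=0,\dots,N-1$, apply Proposition 2 to $y^t$ to obtain a vector $x$, and set
$$X^{t+1}=X^t+\lfloor x\rfloor,\qquad y^{t+1}=x-\lfloor x\rfloor .$$
By induction and part (I) of the proposition,
$$A(X^t+y^t)\le\beta-3\delta(N-t)\eta,\qquad c^T(X^t+y^t)\ge c^Ty^0 .$$
The first inequality justifies each application and shows that $X^N$ is feasible at $\beta$.

Let $D_t=c^Ty^0-c^TX^t$. In step $t$ we have $c^Tx\ge c^Ty^t\ge D_t$. Part (II) then gives $c^T\lfloor x\rfloor\ge c^Tx/2-\zeta\ge D_t/2-\zeta$. Hence $D_{t+1}\le D_t/2+\zeta$, and
$$D_N\le2^{-N}D_0+2(1-2^{-N})\zeta .$$
With $W=Z^{1-2^{-N}}$, which satisfies $\mathbb EW\le1$, we obtain
$$\Gamma(\beta)\le12\delta Nz_{LP}(\beta)+D_N\le(12\delta N+\lambda)z_{LP}(\beta)+4c_{\max}\ln W .$$
Finally, $12\delta N+\lambda\le C\lambda\ln^2(1/\lambda)$. $\square$

**Proof of Corollary 1.** Part (I) follows from $\mathbb E\ln W\le\ln\mathbb EW\le0$. Part (II) follows from Markov's inequality for $W$. For part (III), note that $\xi+w$ satisfies **A2** with the same $\sigma$. $\square$

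## C Section 4 Results

We use two classical facts. Let $f$ be concave, nonnegative and not identically zero on a convex body, and let $\xi$ be uniform on that body. By the Brunn–Minkowski inequality, $t\mapsto\mathbf P\{f(\xi)\ge t\}$ is log-concave. By Berwald (1947),
$$\mathbb E[f(\xi)^2]\le2(\mathbb Ef(\xi))^2. \tag{5}$$
Both facts apply to $f=z_{LP}$ on a hyper-rectangle.

**Proof of Theorem 2.** (I) Let column $j$ have profit $c_{\max}$. Because $u=\infty$, for every $s>0$,
$$\mathbf P\{z_{LP}(\xi)<sc_{\max}\}\le\sum_i\mathbf P\{\xi_i<sa_{ij}\}\le s\lambda .$$
Let $K=4\ln(1/\lambda)$. The event $W>1/\lambda$ has probability at most $\lambda$. Outside it, Theorem 1 gives $1-\gamma(\xi)\le\varepsilon+\min\{1,Kc_{\max}/z_{LP}(\xi)\}$. Therefore
$$1-\mathbb E\gamma(\xi)\le\lambda+\varepsilon+\int_0^1\min\{1,K\lambda/t\}\,dt\le\varepsilon+2\lambda+4\lambda\ln^2(1/\lambda).$$

(II) Let $\mu=\mathbb Ez_{LP}(\xi)$. The Paley–Zygmund inequality and (5) give $\mathbf P\{z_{LP}(\xi)\ge\mu/2\}\ge1/8$. By log-concavity,
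$$\mathbf P\{z_{LP}(\xi)\ge s\mu\}\ge8^{-2s}\ge1-5s\qquad\text{for }0<s\le1/2 .$$
By Corollary 1(I), $1-\mathbb E\gamma(\xi)\le5s+\mathbb E\Gamma(\xi)/(s\mu)\le5s+\varepsilon/s$. For $\varepsilon\le1/4$, the choice $s=\sqrt\varepsilon$ gives the bound $6\sqrt\varepsilon$. For larger $\varepsilon$ this bound is trivial. $\square$

**Proof of Corollary 2.** We have $1-q\le\prod_i(1-a_{ij}/b_i)\le\exp(-\sum_ia_{ij}/b_i)$. Hence **A3** holds with $\sigma=b$ and $\lambda=3q/2\le1/2$, and Theorem 2(I) applies. $\square$

**Proof of Lemma 3.** Scale the rows so that all $\beta_i=1$. Replace each column with $y_j>0$ by $\lceil y_j\rceil$ copies. Sample each copy independently with probability $\alpha y_j/\lceil y_j\rceil$, where $\alpha=\rho/(128R)$.

In each row, order the copies with positive entries by nondecreasing entry. Discard a sampled copy if, in some row, its entry plus the entries of all earlier sampled copies exceeds $1$. The remaining copies form a feasible solution, as one sees by considering the last of them in each row.

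Fix a sampled copy and a row in which its entry is $a>0$. The load $L$ of the earlier sampled copies is a sum of independent variables in $[0,a]$, and $\mathbb EL\le\alpha$. If $a>1/8$, then Markov's inequality gives
$$\mathbf P\{L>1-a\}\le\alpha/\rho\le64\alpha a^2/\rho .$$
If $a\le1/8$, set $k=1/(2a)$. Because $2e\alpha\le1/e$, the Chernoff bound gives
$$\mathbf P\{L>1-a\}\le\mathbf P\{L\ge1/2\}\le(2e\alpha)^k\le2e^2\alpha e^{-k}\le2e^2\alpha/k^2\le64\alpha a^2 .$$
Summing over the rows, the copy is discarded with probability at most $64\alpha R/\rho=1/2$. The expected profit is therefore at least $\alpha c^Ty/2$. $\square$

**Proof of Theorem 3.** Scale the rows so that all $b_i=1$. Then $\prod_i(1-a_{ij})\ge p$. Hence $a_{ij}\le1-p$ and $\|a^j\|_1\le\Lambda:=\ln(1/p)$.

Let $\eta$ be uniform on $[0,1]^m$, and let $\mu=\mathbb Ez_{LP}(\eta)$. Apply Proposition 2 with $\delta=1/6$ and $y=x^*(\eta)/2$. It gives $x=x(\eta)$ with $Ax\le\eta$ and $\mathbb Ec^Tx\ge\mu/2$. Put $r=4\theta\ln(1/p)$, where $\theta$ is now an absolute constant. Because $\mathbb E\ln Z\le0$,
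$$\mathbb E\sum_jc_jx_jR_j(\eta)\le r\,\mathbb Ec^Tx .$$
Call column $j$ *light* if $R_j(\eta)\le2r$. By Markov's inequality, the light columns contribute at least $\mu/4$ to $\mathbb Ec^Tx$.

We now couple $\xi$ to $\eta$. Independently for each $i$, let $\xi_i=\eta_i/2$ with probability $1/2$, and otherwise draw $\xi_i$ uniformly from $[1/2,1]$. Then $\xi$ is uniform on $[0,1]^m$, and $\xi\ge\eta/2$.

Let $\rho=p/2$. Fix $\eta$ and a light column $j$. If $a_{ij}\le\eta_i/4$, then $a_{ij}\le(1-\rho)\xi_i$ with certainty. There are at most $16R_j(\eta)\le32r$ other rows. In each of them, this inequality holds with probability at least
$$\min\Big\{\frac12,\ 1-\frac{a_{ij}}{1-\rho}\Big\}\ge\min\Big\{\frac12,\ 1-a_{ij}-\rho\Big\}\ge\frac{1-a_{ij}}2 .$$
Thus $a^j\le(1-\rho)\xi$ with conditional probability at least $p\,2^{-32r}$.

Let $y'_j=x_j/2$ for the light columns with $a^j\le(1-\rho)\xi$, and let $y'_j=0$ for the others. Then $Ay'\le\xi$ and $\mathbb Ec^Ty'\ge p\,2^{-32r}\mu/8$. Every column in the support of $y'$ satisfies $\sum_i(a_{ij}/\xi_i)^2\le4R_j(\eta)\le8r$. Lemma 3 with $R=8r$ gives
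$$\mathbb Ez_{IP}(\xi)\ge\frac{p^2\,2^{-32r}}{2^{15}r}\,\mu\ge p^{C}\mu ,$$
where the last step uses $r=4\theta\ln(1/p)$ and $p\le1/2$.

Finally, the Cauchy–Schwarz inequality and (5) give
$$(\mathbb Ez_{IP}(\xi))^2\le\mathbb E[\gamma(\xi)^2]\;\mathbb E[z_{LP}(\xi)^2]\le2\mu^2\,\mathbb E\gamma(\xi).$$
Hence $\mathbb E\gamma(\xi)\ge p^{2C}/2\ge p^{2C+1}$. Enlarging $C$ completes the proof. $\square$

**Proof of Corollary 3.** Let $\xi$ be uniform on $\prod_i[0,b_i+1]$. Then $\lfloor\xi\rfloor$ is uniform on $[0,b]\cap\mathbb Z^m$. Because $A$ is integral, the same columns fit at $\xi$ and at $\lfloor\xi\rfloor$, and $z_{IP}(\lfloor\xi\rfloor)=z_{IP}(\xi)$. Moreover, $z_{LP}(\lfloor\xi\rfloor)\le z_{LP}(\xi)$, and so $\gamma(\lfloor\xi\rfloor)\ge\gamma(\xi)$. Each listed result is a lower bound on $\mathbb E\gamma$, or a lower bound on $\mathbb Ez_{IP}$ as a multiple of $\mathbb Ez_{LP}$. It therefore passes from $\xi$ to $\lfloor\xi\rfloor$. $\square$
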